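\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}_\perp}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE\bfseries Sizing the feasible set: Sharp two-sided bounds for identification with orthogonalized kernels\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
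\end{center}

{\small\leftskip=1cm\rightskip=1cm\noindent\textbf{Abstract.}
When a physical model is paired with a kernel correction orthogonal to it, the parameters compatible with bounded-noise data form a convex set around a canonical parameter. Donati, Novara, Dabbene, and Mammarella proved that this set collapses to a point if the inputs fill the domain and the noise bound tends to zero. That condition is only sufficient, and it carries no rate. This work replaces it with a local condition that allows persistent noise, is sufficient for every continuous kernel, and is necessary for Mat\'ern kernels when the basis is smooth and the prior bounds leave some slack. For Mat\'ern kernels and analytic bases, the set is then determined up to a constant factor, in every direction, within a fixed neighborhood of the canonical parameter. Its extent has the order of the cost of assigning the points of the domain to the samples, where each sample is charged for its distance and for the gap between its noise and the noise bound. Under a pointwise noise bound and a strict discrepancy bound, this holds for every finite set of inputs and every noise realization. Sharp rates follow for energy-bounded noise and for random data.
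\par\medskip\noindent\textbf{Keywords:}
Set-membership identification; kernel methods; physics-encoded identification; finite-sample bounds; optimal recovery\par}

\section{Introduction}

In physics-encoded identification, a model derived from first principles is supplemented with a nonparametric term that absorbs what the model leaves out. If the physical parameters are later used for robust design, one needs a set that is certain to contain them. Such a set can be small only if the two terms can be told apart. Building on the $L^2$ viewpoint of computer model calibration~\cite{tuo,plumlee}, Donati, Novara, Dabbene, and Mammarella~\cite{donati} achieve this by taking the correction in a reproducing kernel Hilbert space (RKHS) and requiring it to be orthogonal to the physical model. Their identifiability theorem~\cite[Theorem~3]{donati} states that the resulting \emph{feasible parameter set} converges to a single \emph{canonical parameter} when the fill distance $\tau$ of the inputs and the pointwise noise bound $\varepsilon$ both tend to zero.

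This theorem leaves three questions open. First, its hypotheses are stronger than needed: in the simulations of~\cite{donati}, the set shrinks while $\varepsilon$ stays fixed. Second, its proof is by compactness and gives no bound for a finite data set. Third, the two numbers $\tau$ and $\varepsilon$ cannot reveal which combinations of parameters an experiment has determined well.

For purely parametric models, it is classical that the feasible set converges under random noise that approaches its bound~\cite{bai}, and finite-sample upper bounds are available~\cite{li,musavi}. For kernel models, the tightest bounds on a function value are given by convex programs and their duals~\cite{scharnhorst,lahr}. These are exact, but their dependence on the data remains implicit in the kernel matrix.

Geometric bounds come from scattered data approximation. For functions of norm at most $\beta$ in a Sobolev space of order $s$, sampling inequalities~\cite{rieger} give upper bounds of order $\varepsilon+\beta\tau^s$. The result closest to the present one is due to Krieg and Sonnleitner~\cite[Theorem~1]{krieg}. They showed that, for exact samples at arbitrary points of a convex domain, the worst-case error of unweighted integration has the order of $\beta\|\dist^s\|_{L^2}$, where $\dist$ is the distance to the nearest sample. A weighted criterion for choosing the sampling density appears in~\cite{bandoni}. The feasible set poses a different problem: it depends on the noise realization, it need not be symmetric, and it involves integrals against weights that change sign.

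This paper answers the three questions. First, Theorem~\ref{thm:conv} gives a condition for convergence that is sufficient for all continuous kernels, contains~\cite[Theorem~3]{donati} as a special case, and cannot be weakened. Second, Theorem~\ref{thm:main}, the main result, bounds the support function of the feasible set from above and below by the same explicit quantity, for Mat\'ern kernels and analytic bases. The constants do not depend on the number or position of the inputs, on the noise, or on the direction. To our knowledge, no such description for individual noisy data sets was available. Third, an upper bound of the same form is proved for every continuous basis. Finally, the bounds are evaluated for energy-bounded noise, for random data, and on the static example of~\cite{donati}.

The proof uses local polynomial approximation on an adapted covering and test functions made of disjoint bumps, as in~\cite{krieg}. For the upper bound, however, the covering is adapted to the function instead of the inputs, an idea that goes back to Birman and Solomyak~\cite{birman} and, with Besicovitch coverings, to Rozenblum~\cite{rozenblum}. The new step is Lemma~\ref{lem:signed}, which bounds a signed integral using only balls on which the function and the weight have the same sign. This lets the upper and lower noise constraints act separately.

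\paragraph{Outline.} Section~\ref{sec:setting} recalls the setting of~\cite{donati}. Section~\ref{sec:conv} characterizes convergence, and Section~\ref{sec:main} proves the two-sided bound. Section~\ref{sec:rates} derives explicit rates, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.} $B(x,r)$ is the closed Euclidean ball; $\|u\|_B$ is the supremum of $|u|$ on $B$; $\|\cdot\|_{L^2}$ is the norm of $L^2(\Omega)$ with Lebesgue measure; $v_+$ and $v_-$ are the entrywise positive and negative parts, so that $v=v_+-v_-$; $\iota_j$ is the $j$-th unit vector; $A\asymp B$ means $cB\le A\le CB$ for positive constants $c,C$.

\section{Set-membership identification with orthogonalized kernels}\label{sec:setting}

The following framework is taken from~\cite{donati}.

\begin{assumption}[reference geometry and kernel]\label{ass:geo}
The set $\Omega\subset\R^n$ is compact, the weight $\rho\ge0$ is integrable on $\Omega$, the basis $f:\Omega\to\R^{n_\theta}$ is continuous, and $G\doteq\int_\Omega ff^\top\rho\,dx\succ0$. The kernel $\kappa$ is continuous and positive definite on $\Omega$, with RKHS $\cH$.
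\end{assumption}

Let $\cF$ be the span of the entries of $f$, and let
\[
\vartheta_\rho(u)\doteq G^{-1}\int_\Omega fu\rho\,dx,\qquad
\cH_\perp\doteq\{\delta\in\cH:\vartheta_\rho(\delta)=0\}.
\]
Then $\vartheta_\rho(f^\top a)=a$, and $\cH_\perp$ is the RKHS of the orthogonalized kernel~\cite[Theorem~1]{donati}. The data $\cD=\{(x_t,y_t)\}_{t=1}^T$, with $x_t\in\Omega$, obey
\[
y_t=f(x_t)^\top\theta_\rho+\Delta_\perp(x_t)+e_t,
\]
where $\theta_\rho$ is the canonical parameter. Write $Y$, $e$, and $[u]_\cD$ for the vectors with entries $y_t$, $e_t$, and $u(x_t)$.

\begin{assumption}[prior bounds]\label{ass:sm}
$\Delta_\perp\in\cH_\perp$, $\|\Delta_\perp\|_\cH\le\beta$, and $e\in\cE$, where $\beta>0$ and $\cE=-\cE\subset\R^T$ is compact and convex.
\end{assumption}

The main examples are the \emph{box} $\{\|e\|_\infty\le\varepsilon\}$ and the \emph{energy ball} $\{\|e\|_2\le\mu\}$. The feasible parameter set and its radius about $\theta_\rho$ are
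\begin{align*}
\cS(\cD)&\doteq\{\theta: Y-[f^\top\theta+\delta]_\cD\in\cE\text{ for some }\delta\in\cH_\perp,\ \|\delta\|_\cH\le\beta\},\\
\rad(\cD)&\doteq\sup\{\|\theta-\theta_\rho\|_2:\theta\in\cS(\cD)\}.
\end{align*}
A kernel given on a larger set, as in~\cite{donati}, can be restricted to $\Omega$ without changing $\cS(\cD)$.

Call a continuous function $u$ on $\Omega$ a \emph{feasible perturbation} if
\begin{equation}\label{eq:feas}
\|\Delta_\perp+u-f^\top\vartheta_\rho(u)\|_\cH\le\beta,\qquad [u]_\cD\in e-\cE .
\end{equation}
Substituting $u=f^\top a+\delta-\Delta_\perp$ shows that $\theta_\rho+a\in\cS(\cD)$ if and only if $a=\vartheta_\rho(u)$ for some feasible perturbation $u$. These perturbations form a convex set containing $0$, and each satisfies $\|u-f^\top\vartheta_\rho(u)\|_\cH\le2\beta$.

\begin{definition}[monotone set]
A nonempty compact convex set $\cV\subset\R^T$ is \emph{monotone} if $\Lambda\cV\subseteq\cV$ for every diagonal matrix $\Lambda$ with entries in $[0,1]$.
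\end{definition}

A monotone set need not be symmetric. If it contains $v$, it contains $v_+$ and $-v_-$.

\begin{assumption}[slack]\label{ass:slack}
There are a monotone set $\cV$ and $\alpha\in(0,1]$ such that: (i) $e-\cE\subseteq2\cV$; (ii) $\alpha\cV\subseteq e-\cE$ and $\|\Delta_\perp\|_\cH\le(1-\alpha)\beta$.
\end{assumption}

Item (ii) is used only for lower bounds. For the box, $\cV=e-\cE$ is itself monotone. The assumption then places \emph{no restriction on the noise}, and amounts to the condition $\|\Delta_\perp\|_\cH<\beta$ of~\cite[Proposition~6]{donati}. For any monotone $\cE$, such as the energy ball or a weighted $\ell_p$ ball, the choice $\cV=\cE$ always satisfies (i), and satisfies the inclusion in (ii) if $e\in(1-\alpha)\cE$.

\section{Identifiability without vanishing noise}\label{sec:conv}

Convergence is decided by whether the data rule out a local offset of either sign. Let $\Omega_*\subseteq\Omega$ be the support of the measure $\|f\|_2\,\rho\,dx$.

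\begin{definition}[local margin]
For $x\in\Omega$ and $r>0$, $m(x,r)\in[0,\infty]$ is the supremum of the $h\ge0$ for which there are $v\in e-\cE$ and $\sigma\in\{\pm1\}$ with $\sigma v_t\ge h$ whenever $\|x-x_t\|_2<r$.
\end{definition}

\begin{thm}[convergence criterion]\label{thm:conv}
Let Assumption~\ref{ass:geo} hold, and let the data sets $\cD_k$, with noise sets $\cE_k$ and local margins $m_k$, satisfy Assumption~\ref{ass:sm} with the same $\beta$. Consider the condition
\begin{equation}\label{eq:crit}
m_k(x,r)\to0\quad\text{for all }x\in\Omega_*,\ r>0 .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:crit} holds, then $\rad(\cD_k)\to0$.
\item[(ii)] Suppose that $\cH$ contains $\cF$ and the restrictions of all functions in $C_c^\infty(\R^n)$, and that each $\cD_k$ satisfies Assumption~\ref{ass:slack} with the same $\alpha$. Then $\rad(\cD_k)\to0$ implies \eqref{eq:crit}.
\end{itemize}
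\end{thm}

\begin{proof}
(i) We adapt the compactness argument of~\cite{donati}. If $\rad(\cD_k)\not\to0$, convexity gives $a_0>0$ and, along a subsequence, feasible perturbations $u_k$ with $\|\vartheta_\rho(u_k)\|_2=a_0$. Since $\kappa$ is continuous, the ball of radius $2\beta$ in $\cH$ is uniformly bounded and equicontinuous on $\Omega$. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly to a continuous $u$ with $\|\vartheta_\rho(u)\|_2=a_0$. Hence $u(x)\ne0$ for some $x\in\Omega_*$. There are then $r,h>0$ and a sign $\sigma$ such that $\sigma u_k\ge h$ on $\Omega\cap B(x,r)$ for infinitely many $k$. For these, $m_k(x,r)\ge h$, against \eqref{eq:crit}.

(ii) Suppose that $x\in\Omega_*$ and $m_k(x,r)>h>0$ for infinitely many $k$. As $x\in\Omega_*$, there is a smooth $\psi$, supported in the interior of $B(x,r)$, with $0\le\psi\le1$ and $\vartheta_\rho(\psi)\ne0$. By monotonicity, $\sigma_kh[\psi]_{\cD_k}\in2\cV_k$ for suitable signs $\sigma_k$. Fix $\lambda\in(0,\alpha h/2]$ with $\lambda\|\psi-f^\top\vartheta_\rho(\psi)\|_\cH\le\alpha\beta$. Then $\sigma_k\lambda\psi$ satisfies \eqref{eq:feas}, so $\rad(\cD_k)\ge\lambda\|\vartheta_\rho(\psi)\|_2$ for these $k$.
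\end{proof}

If $\cE$ lies in the box and $r>\tau$, then $m(x,r)\le2\varepsilon$; thus (i) contains~\cite[Theorem~3]{donati}. For the box itself,
\[
m(x,r)=\max_{\sigma=\pm1}\ \min_{t:\,\|x-x_t\|_2<r}(\varepsilon+\sigma e_t).
\]
With $\varepsilon$ fixed, \eqref{eq:crit} therefore says that the noise approaches both ends of its range near every point of $\Omega_*$. For the energy ball, $m(x,r)\le2\mu/\sqrt{N(x,r)}$, where
\[
N(x,r)\doteq\#\{t:\|x-x_t\|_2<r\},
\]
so the set can converge even if $\mu_k\to\infty$.

\section{Size and shape of the feasible set}\label{sec:main}

\subsection{Sobolev setting and assignment cost}

\begin{assumption}[regularity]\label{ass:reg}
(i) There are $c_0,r_0\in(0,1]$ such that $\Omega\cap B(x,r)$ contains a ball of radius $c_0r$ for all $x\in\Omega$ and $r\le r_0$; (ii) $\rho$ lies between two positive constants; (iii) $\cH$ is, with equivalent norms, the space of restrictions to $\Omega$ of $H^s(\R^n)$, for some real $s>n/2$; (iv) $f$ is real-analytic on a connected open set $U\supset\Omega$.
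\end{assumption}

Item (i) holds for closures of bounded Lipschitz domains. Item (iii) holds for the isotropic Mat\'ern kernel of order $s-n/2$~\cite[Chapter~10]{wendland}. Items (iii) and (iv) imply $\cF\subset\cH$. From now on, $c$ and $C$ are positive constants that depend only on $(\Omega,\rho,f,\kappa)$ and may change from line to line; further dependence is shown by a subscript.

\begin{lemma}[local behavior of the physical span]\label{lem:span}
Let Assumptions~\ref{ass:geo} and~\ref{ass:reg} hold. After reducing $r_0$, for all $x\in\Omega$ and $g\in\cF$, one has $B(x,7r_0)\subset U$ and:
\begin{itemize}
\item[(i)] $\|\nabla g\|_{B(x,r)}\le Cr^{-1}\|g\|_{B(x,r)}$ for $r\le7r_0$;
\item[(ii)] $\|g\|_{B(x,r)}\le C_\lambda\|g\|_{B(x,\lambda r)}$ for $r\le7r_0$ and $\lambda\in(0,1)$;
\item[(iii)] for $r\le r_0$, $\Omega\cap B(x,r)$ contains a ball of radius $cr$ on which $|g|\ge c\|g\|_{B(x,r)}$.
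\end{itemize}
The same statements hold for all polynomials $g$ of degree less than $s$.
\end{lemma}

\begin{proof}
(i) For polynomials of bounded degree, this follows from scaling and the equivalence of norms in finite dimension. By analyticity and $G\succ0$, the derivatives of $f^\top a$ at $x$ all vanish only if $a=0$. Since $\cF$ has finite dimension, the derivatives up to some finite order suffice for this conclusion, and the same order works near $x$. By compactness, there is thus $k\in\mathbb N$ such that, for all $x\in\Omega$ and $\|a\|_2=1$, the Taylor polynomial $P$ of degree $k$ of $g=f^\top a$ at $x$ has a coefficient of modulus at least $c$. On $B=B(x,r)$, with $r$ small,
\[
\|P\|_B\ge cr^k,\qquad \|g-P\|_B+r\|\nabla(g-P)\|_B\le Cr^{k+1}\le\tfrac12\|P\|_B .
\]
Hence $r\|\nabla g\|_B\le C\|P\|_B\le2C\|g\|_B$.

(ii) Let $A\ge1$ be the constant in (i) and $\lambda_0\doteq1-1/(2A)$. Then $\|g\|_{B(x,r)}\le\|g\|_{B(x,\lambda_0r)}+\frac12\|g\|_{B(x,r)}$. Iterating gives the claim.

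(iii) Take $B(y,c_0r)\subseteq\Omega\cap B(x,r)$. By (ii), $\|g\|_{B(y,c_0r/2)}\ge c\|g\|_{B(y,2r)}\ge c\|g\|_{B(x,r)}$. By (i), $|g|$ exceeds half of this lower bound on a ball of radius $cr\le c_0r/2$ around its maximizer over $B(y,c_0r/2)$.
\end{proof}

Fix a direction $z\in\R^{n_\theta}$, and set
\[
g\doteq z^\top G^{-1}f\in\cF,\qquad w\doteq g\rho,\qquad\text{so that}\qquad z^\top\vartheta_\rho(u)=\int_\Omega uw\,dx .
\]
The quantity to be estimated is the \emph{extent} of the feasible set along $z$,
\[
\ext(z)\doteq\sup\{z^\top(\theta-\theta_\rho):\theta\in\cS(\cD),\ \|\theta-\theta_\rho\|_2\le\beta\}.
\]
The truncation at $\beta$ keeps this finite for uninformative data. By convexity, $\sup_{\|z\|_2=1}\ext(z)=\min\{\rad(\cD),\beta\}$. Whenever this is less than $\beta$, the truncation is inactive, and $\ext$ is the support function of $\cS(\cD)-\theta_\rho$.

\begin{definition}[assignment cost]\label{def:cost}
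Let $d_t(x)\doteq\|x-x_t\|_2$ for $t=1,\dots,T$. Let $d_0(x)$ be the smaller of $r_0$ and the distance from $x$ to the zero set of $g$ in $U$. An \emph{assignment} is a measurable map $\pi=(\pi_0,\dots,\pi_T)$ from $\Omega$ to the probability vectors. With
\[
q^\pm_t\doteq\int_\Omega\pi_tw_\pm\,dx\quad(t=1,\dots,T),\qquad D_\pi\doteq\sum_{t=0}^T\pi_td_t^s,
\]
the \emph{assignment cost} is
\begin{equation}\label{eq:R}
R(z)\doteq\inf_\pi\Bigl\{\max_{v\in\cV}v^\top q^++\max_{v\in\cV}(-v^\top q^-)+\beta\|wD_\pi\|_{L^2}\Bigr\}.
\end{equation}
\end{definition}

Each point of $\Omega$ is thus sent to the samples, or discarded through the index $0$. For the box, with $\cV=e-\cE$,
\begin{equation}\label{eq:Rbox}
R(z)=\inf_\pi\Bigl\{\sum_{t=1}^T\int_\Omega\pi_t\,(\varepsilon|w|+e_tw)\,dx+\beta\|wD_\pi\|_{L^2}\Bigr\}.
\end{equation}
A sample is cheap for the point $x$ if it is close to $x$ and its noise is close to $-\varepsilon\operatorname{sign}w(x)$.

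\subsection{Reduction to disjoint balls}

Assumptions~\ref{ass:geo} and~\ref{ass:reg} are in force in this subsection, which does not involve the data. For a ball $B$, or $B=\R^n$, let
\[
|u|_{s,B}^2\doteq\sum_{|\nu|=s}\int_B|\partial^\nu u|^2\,dx
\qquad\text{or}\qquad
|u|_{s,B}^2\doteq\sum_{|\nu|=\lfloor s\rfloor}\int_B\int_B\frac{|\partial^\nu u(x)-\partial^\nu u(x')|^2}{\|x-x'\|_2^{n+2(s-\lfloor s\rfloor)}}\,dx\,dx',
\]
according to whether $s$ is an integer or not. Three standard facts are used.
\begin{itemize}
\item[(S1)] Every $u\in H^s(\R^n)$ is continuous, $\sup|u|\le C\|u\|_{H^s}$, and $\sum_i|u|_{s,B_i}^2\le C\|u\|_{H^s}^2$ for disjoint balls $B_i$.
\item[(S2)] For a ball $B$ of radius $r$, there is a polynomial $P$ of degree less than $s$ with $\|u-P\|_B\le C_1r^{s-n/2}|u|_{s,B}$. This is the Bramble--Hilbert lemma~\cite{dupont}, combined with the Sobolev embedding and scaling.
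\item[(S3)] Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le1$ and $\psi\not\equiv0$. For finitely many disjoint balls $B(y_i,r_i)$ with $r_i\le1$, one has $\|\sum_ih_i\psi((\cdot-y_i)/r_i)\|_{H^s}^2\le C\sum_ih_i^2r_i^{n-2s}$. This follows by scaling, since at most two terms contribute at each pair $(x,x')$.
\end{itemize}
We also use two covering theorems for families of closed balls with positive, bounded radii~\cite[Section~1.5]{evans}. By Besicovitch's theorem, the centers are covered by $N_n$ countable subfamilies, each consisting of disjoint balls, where $N_n$ depends only on $n$. By Vitali's theorem, there is a countable disjoint subfamily such that every ball of the family meets a selected ball of at least half its radius.

\begin{lemma}[stopping balls]\label{lem:stop}
There is $\eta_0\in(0,1)$ with the following property. For $\eta\in(0,\eta_0]$ and $u\in H^s(\R^n)$, there are countably many balls $B_i=B(\xi_i,\varrho_i)$, with $\xi_i\in\Omega$, $\varrho_i\le r_0$, and $M_i\doteq\|u\|_{B_i}>0$, such that:
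\begin{itemize}
\item[(i)] they cover $\{x\in\Omega:u(x)\ne0\}$ and split into $N_n$ subfamilies of disjoint balls;
\item[(ii)] $\sum_iM_i^2\varrho_i^{n-2s}\le C\eta^{-2}\|u\|_{H^s}^2$;
\item[(iii)] $|u(x)-u(x')|\le M_i\,(\eta/4+C\|x-x'\|_2/\varrho_i)$ for $x,x'\in B_i$;
\item[(iv)] $\Omega\cap B_i$ contains a ball of radius $c\varrho_i$ on which $|u|\ge cM_i$.
\end{itemize}
The constants $c,C$ do not depend on $\eta$.
\end{lemma}

\begin{proof}
For $x\in\Omega$ with $u(x)\ne0$, let $\varrho(x)$ be the largest $\varrho\in(0,r_0]$ such that
\begin{equation}\label{eq:stop}
C_1\varrho^{s-n/2}|u|_{s,B(x,\varrho)}\le\tfrac\eta8\|u\|_{B(x,\varrho)}.
\end{equation}
Both sides are continuous in $\varrho$, and the inequality holds for small $\varrho$. Hence $\varrho(x)$ exists, and equality holds if $\varrho(x)<r_0$. Besicovitch's theorem, applied to the balls $B(x,\varrho(x))$, gives (i).

If $\varrho_i<r_0$, equality in \eqref{eq:stop} gives $M_i^2\varrho_i^{n-2s}\le C\eta^{-2}|u|_{s,B_i}^2$. At most $C$ balls have $\varrho_i=r_0$, by (i) and the boundedness of $\Omega$. Thus (ii) follows from (S1), applied to each subfamily.

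By (S2) and \eqref{eq:stop}, there is a polynomial $P$ of degree less than $s$ with $\|u-P\|_{B_i}\le\eta M_i/8$; in particular, $M_i/2\le\|P\|_{B_i}\le2M_i$. Lemma~\ref{lem:span}(i), applied to $P$, gives (iii). By Lemma~\ref{lem:span}(iii), $|P|\ge c_1M_i$ on a ball of radius $c\varrho_i$ in $\Omega\cap B_i$, with $c_1$ independent of $\eta$. Taking $\eta_0\le c_1$ gives (iv).
\end{proof}

The next lemma is the main step. Where $u$ and $w$ agree in sign only marginally, their positive contribution is offset by a negative one nearby.

\begin{lemma}[signed balls]\label{lem:signed}
For $u\in H^s(\R^n)$, there are countably many disjoint balls $B(\zeta_i,r_i)$, with $\zeta_i\in\Omega$ and $r_i\le r_0$, signs $\sigma_i$, and heights $h_i>0$ such that, with $\Omega_i\doteq\Omega\cap B(\zeta_i,r_i/2)$:
\begin{itemize}
\item[(i)] $\sigma_iu\ge h_i$ and $\sigma_ig>0$ on $B(\zeta_i,r_i)$;
\item[(ii)] $\sum_ih_i^2r_i^{n-2s}\le C\|u\|_{H^s}^2$;
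\item[(iii)] $\int_\Omega uw\,dx\le C\sum_ih_i\int_{\Omega_i}|w|\,dx$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $g\not\equiv0$. Take the balls of Lemma~\ref{lem:stop}, with $\eta$ to be chosen, and let $W_i\doteq\|g\|_{B_i}>0$. Let $B(y,c\varrho_i)$ be the ball of Lemma~\ref{lem:stop}(iv). Since $B_i\subseteq B(y,2\varrho_i)$, Lemma~\ref{lem:span}(ii)--(iii) gives a ball inside $B(y,c\varrho_i)$, of radius comparable to $\varrho_i$, on which $|g|\ge cW_i$. Therefore
\begin{equation}\label{eq:mass}
\int_{\Omega\cap B_i}|uw|\,dx\ge cM_iW_i\varrho_i^n,
\end{equation}
with $c$ independent of $\eta$.

Call $i$ \emph{good} if $u(\zeta_i)g(\zeta_i)\ge\eta M_iW_i$ at some $\zeta_i\in\Omega\cap B(\xi_i,(1-\eta)\varrho_i)$. If $i$ is not good, then $ug<\eta M_iW_i$ on $\Omega\cap B_i$ outside a shell of volume at most $C\eta\varrho_i^n$. Hence, by \eqref{eq:mass},
\[
\int_{\Omega\cap B_i}(uw)_+\,dx\le C\eta M_iW_i\varrho_i^n\le C\eta\int_{\Omega\cap B_i}|uw|\,dx .
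\]
Each point lies in at most $N_n$ balls. We can thus fix $\eta$, depending only on $(\Omega,\rho,f,\kappa)$, so that these integrals of $(uw)_+$ sum to at most $\frac12\int_\Omega|uw|\,dx$. Then
\begin{equation}\label{eq:good}
\int_\Omega uw\,dx=2\int_\Omega(uw)_+\,dx-\int_\Omega|uw|\,dx
\le2\sum_{i\text{ good}}\int_{\Omega\cap B_i}(uw)_+\,dx\le C\sum_{i\text{ good}}M_iW_i\varrho_i^n .
\end{equation}
At the price of a factor $N_n$, keep only the good indices of one disjoint subfamily.

For these, $u(\zeta_i)$ and $g(\zeta_i)$ have a common sign $\sigma_i$, with $|u(\zeta_i)|\ge\eta M_i$ and $|g(\zeta_i)|\ge\eta W_i$. Let $r_i\doteq c\eta\varrho_i$, with $c$ small, and $h_i\doteq\eta M_i/2$. Then $B(\zeta_i,r_i)\subseteq B_i$, and Lemmas~\ref{lem:stop}(iii) and~\ref{lem:span}(i) give $\sigma_iu\ge h_i$ and $\sigma_ig\ge\eta W_i/2$ on this ball. This proves (i), and (ii) follows from Lemma~\ref{lem:stop}(ii). Finally, Assumption~\ref{ass:reg}(i)--(ii) gives $\int_{\Omega_i}|w|\,dx\ge cW_i\varrho_i^n$, so \eqref{eq:good} implies (iii).
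\end{proof}

In the opposite direction, any choice of local radii produces a test function.

\begin{lemma}[test functions]\label{lem:test}
Let $r:\Omega\to[0,r_0]$, and let $\phi$ be measurable with $0\le\phi(x)\le\|g\|_{B(x,2r(x))}^2\,r(x)^{2s}$. There are finitely many disjoint balls $B(\zeta_i,r_i)$, with $\zeta_i\in\Omega$ and $r_i=r(\zeta_i)>0$, and a smooth function $u$ such that, with $W_i\doteq\|g\|_{B(\zeta_i,r_i)}$ and $J\doteq\sum_iW_i^2r_i^{2s+n}$:
\begin{itemize}
\item[(i)] $\int_\Omega\phi\,dx\le CJ$;
\item[(ii)] $ug\ge0$ and $|u|\le W_ir_i^{2s}$ on $B(\zeta_i,r_i/2)$, and $u=0$ outside these balls;
\item[(iii)] $\|u\|_{H^s}^2\le CJ$ and $\int_\Omega uw\,dx\ge cJ$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Vitali's theorem to the balls $B(x,r(x))$ with $r(x)>0$. For each such $x$, some selected ball satisfies $r(x)\le2r_i$ and $\|x-\zeta_i\|_2\le3r_i$. Then $B(x,2r(x))\subseteq B(\zeta_i,7r_i)$, so $\phi(x)\le CW_i^2r_i^{2s}$ by Lemma~\ref{lem:span}(ii). Integrating gives (i) for the whole selected family. Its sum $J$ is finite, and we keep finitely many balls that carry half of it.

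By Lemma~\ref{lem:span}(ii)--(iii), $\Omega\cap B(\zeta_i,r_i/2)$ contains a ball $B(y_i,cr_i)$ on which $\sigma_ig\ge cW_i$ for some sign $\sigma_i$. The function $u\doteq\sum_i\sigma_iW_ir_i^{2s}\psi((\cdot-y_i)/(cr_i))$ satisfies (ii). It satisfies (iii) by (S3) and integration over these balls.
\end{proof}

\subsection{Two-sided bound}

\begin{thm}[size and shape of the feasible set]\label{thm:main}
Let Assumptions~\ref{ass:geo}--\ref{ass:reg} hold. Then
\begin{equation}\label{eq:main}
c\,\alpha\,R(z)\le\ext(z)\le C\,R(z)\qquad\text{for all }z\in\R^{n_\theta},
\end{equation}
where $c$ and $C$ depend only on $(\Omega,\rho,f,\kappa)$. The upper bound does not require Assumption~\ref{ass:slack}(ii). In particular, if $\cE$ is the box and $\|\Delta_\perp\|_\cH\le(1-\alpha)\beta$, then \eqref{eq:main} holds with the cost \eqref{eq:Rbox} for all inputs $x_1,\dots,x_T\in\Omega$ and all $e\in\cE$.
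\end{thm}

\begin{proof}
\emph{Step 1: upper bound.} Let $u$ be a feasible perturbation with $\|\vartheta_\rho(u)\|_2\le\beta$. Since $\cF\subset\cH$, $u$ extends to $\R^n$ with $\|u\|_{H^s}\le C\beta$. Moreover, $v\doteq[u]_\cD\in2\cV$. Take the balls of Lemma~\ref{lem:signed}, an assignment $\pi$, and $x\in\Omega_i$. As $g$ has no zero in $B(\zeta_i,r_i)$, we have $d_0(x)\ge r_i/2$. For $t\ge1$, either $d_t(x)\ge r_i/2$, or $x_t\in B(\zeta_i,r_i)$ and $\sigma_iu(x_t)\ge h_i$. Averaging over $t$ gives
\begin{equation}\label{eq:point}
h_i\le\sum_{t=1}^T\pi_t(x)\,(\sigma_iu(x_t))_++2^sh_ir_i^{-s}D_\pi(x).
\end{equation}
Multiply by $|w(x)|$, integrate over $\Omega_i$, and sum over $i$. The sets $\Omega_i$ are disjoint and $w$ has sign $\sigma_i$ on $\Omega_i$, so the Cauchy--Schwarz inequality yields
\[
\sum_ih_i\int_{\Omega_i}|w|\,dx\le v_+^\top q^++v_-^\top q^-+C\Bigl(\sum_ih_i^2r_i^{n-2s}\Bigr)^{1/2}\|wD_\pi\|_{L^2}.
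\]
Both $v_+$ and $-v_-$ lie in $2\cV$. By Lemma~\ref{lem:signed}(ii)--(iii), $\int_\Omega uw\,dx$ is at most $C$ times the cost of $\pi$ in \eqref{eq:R}. Hence $\ext(z)\le CR(z)$.

\emph{Step 2: reduction to interval constraints.} For the lower bound, write $R=R(z)$ and assume $R>0$. Let $\mathcal B$ be the compact convex set of pairs $b=(b^+,b^-)$ of nonnegative vectors with $b^+\in\cV$ and $-b^-\in\cV$. By monotonicity, $R=\inf_\pi\max_{b\in\mathcal B}L(\pi,b)$, where
\[
L(\pi,b)\doteq(b^+)^\top q^++(b^-)^\top q^-+\beta\|wD_\pi\|_{L^2}.
\]
This function is convex in $\pi$, and continuous and affine in $b$. By the minimax theorem~\cite{fan}, there is $b\in\mathcal B$ with $L(\pi,b)\ge R$ for all $\pi$. For $t\ge1$, let $b_t(x)\doteq b_t^+$ if $g(x)\ge0$ and $b_t(x)\doteq b_t^-$ otherwise, and let $b_0(x)\doteq0$. With $\lambda\doteq R/\beta^2$, define
\[
\varphi(x)\doteq\min_{0\le t\le T}\bigl\{|g(x)|\,b_t(x)+\lambda^{-1}g(x)^2d_t(x)^{2s}\bigr\},\qquad\Phi\doteq\int_\Omega\varphi\,dx .
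\]
Assigning each $x$ to the first minimizing index gives $R\le C(\Phi+\beta\sqrt{\lambda\Phi})=C(\Phi+\sqrt{R\Phi})$. Therefore $\Phi\ge cR$.

\emph{Step 3: choice of the radii.} Let $h(x,r)\doteq\lambda^{-1}\|g\|_{B(x,r)}r^{2s}$, which is continuous in $r$. Let $r(x)$ be the largest $r\in[0,d_0(x)]$ such that
\begin{equation}\label{eq:radius}
b_t(x)\ge h(x,r)\quad\text{for all }t\ge1\text{ with }d_t(x)<r .
\end{equation}
It exists because this condition is closed in $r$ and holds at $r=0$. Some index $t\ge0$ satisfies $d_t(x)\le r(x)$ and $b_t(x)\le h(x,r(x))$. Indeed, if $r(x)=d_0(x)$, take $t=0$. Otherwise, a fixed $t$ violates \eqref{eq:radius} along a sequence $r\downarrow r(x)$, and we pass to the limit. Consequently,
\[
\lambda\varphi(x)/2\le\|g\|_{B(x,r(x))}^2\,r(x)^{2s}.
\]
Lemma~\ref{lem:test}, with $\phi=\lambda\varphi/2$, gives a function $u$ and a sum $J\ge c\lambda R=cR^2/\beta^2$.

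Since $r_i\le d_0(\zeta_i)$, $g$ has the sign of $g(\zeta_i)$ on $B(\zeta_i,r_i/2)$. At an input $x_t$ in this ball, $u(x_t)$ is zero or has that sign, and $|u(x_t)|/\lambda\le h(\zeta_i,r_i)\le b_t(\zeta_i)$ by \eqref{eq:radius}. Thus $-b^-\le[u]_\cD/\lambda\le b^+$ entrywise. Splitting into positive and negative parts gives $[u]_\cD/\lambda\in\cV+\cV=2\cV$.

\emph{Step 4: a feasible perturbation.} The function $\tilde u\doteq\min\{\lambda^{-1},\beta J^{-1/2}\}\,u$ satisfies
\begin{equation}\label{eq:adm}
\|\tilde u\|_\cH\le C\beta,\qquad[\tilde u]_\cD\in2\cV,
\end{equation}
and $\int_\Omega\tilde uw\,dx\ge c\min\{J/\lambda,\beta\sqrt J\}\ge cR$. For any function satisfying \eqref{eq:adm}, both $\|\vartheta_\rho(\tilde u)\|_2$ and $\|\tilde u-f^\top\vartheta_\rho(\tilde u)\|_\cH$ are at most $C\beta$. By Assumption~\ref{ass:slack}(ii), for small $c$, the function $c\alpha\tilde u$ satisfies \eqref{eq:feas} and $\|\vartheta_\rho(c\alpha\tilde u)\|_2\le\beta$. Hence
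\begin{equation}\label{eq:low}
\ext(z)\ge c\alpha\int_\Omega\tilde uw\,dx,
\end{equation}
which completes the proof.
\end{proof}

A closed convex set is determined by its support function. Theorem~\ref{thm:main} therefore determines the truncated feasible set up to a fixed dilation about $\theta_\rho$, however elongated or off-center it is. The kernel enters the cost only through $s$.

\begin{remark}[pointwise form]
For the box, the assignment can be eliminated. Let $n_t\doteq\varepsilon|w|+e_tw$ for $t\ge1$, and $n_0\doteq0$. Then
\[
R(z)\le\inf_{\lambda>0}\Bigl\{\lambda\beta^2+\int_\Omega\min_{0\le t\le T}\bigl(n_t+\lambda^{-1}w^2d_t^{2s}\bigr)\,dx\Bigr\}\le4R(z).
\]
For the first inequality, assign $x$ to a minimizing index and use $\beta A\le\lambda\beta^2+A^2/\lambda$. For the second, given $\pi$ and $x$, Markov's inequality provides an index $t$ with $n_t\le2\sum_j\pi_jn_j$ and $d_t^s\le2D_\pi$; then optimize over $\lambda$.
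\end{remark}

\subsection{Continuous physical bases}

Analyticity is used to resolve individual directions. An upper bound on the radius needs no smoothness of $f$, and does not need $\cF\subset\cH$. Let $R_+$ and $R_-$ denote the cost \eqref{eq:R} with $d_0\equiv r_0$ and with $w\equiv1$ and $w\equiv-1$, respectively.

\begin{proposition}[radius for continuous bases]\label{prop:cont}
Let Assumptions~\ref{ass:geo}, \ref{ass:sm}, \ref{ass:slack}(i), and~\ref{ass:reg}(i)--(iii) hold. Then $\min\{\rad(\cD),\beta\}\le C(R_++R_-)$.
\end{proposition}

\begin{proof}
Let $u$ be a feasible perturbation with $a\doteq\vartheta_\rho(u)$ and $\|a\|_2\le\beta$. Given $\omega>0$, choose a vector of polynomials $\hat f$ with $\|f-\hat f\|_2\le\omega$ on $\Omega$. The function $\hat u\doteq\hat f^\top a+(u-f^\top a)$ satisfies $|\hat u-u|\le\omega\|a\|_2$ on $\Omega$ and extends to $\R^n$ with $\|\hat u\|_{H^s}\le C_\omega\beta$.

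Lemma~\ref{lem:stop} does not use Assumption~\ref{ass:reg}(iv); apply it to $\hat u$ with $\eta=\eta_0$. Then $\int_\Omega|\hat u|\,dx\le C\sum_iM_i\varrho_i^n$. At the price of a factor $2N_n$, restrict the sum to disjoint balls on whose inner balls, given by Lemma~\ref{lem:stop}(iv), $\hat u$ has one common sign $\sigma$. Inequality \eqref{eq:point} holds for $\hat u$ and these inner balls, with $h_i=cM_i$. Integrating it as in Step~1 gives, for every $\pi$,
\[
\int_\Omega|\hat u|\,dx\le C\sum_{t=1}^T(\sigma\hat u(x_t))_+\int_\Omega\pi_t\,dx+C_\omega\beta\|D_\pi\|_{L^2}.
\]
Replacing $\hat u$ by $u$ on both sides costs at most $C\omega\|a\|_2$. Hence
\[
\|a\|_2\le C\int_\Omega|u|\,dx\le C_\omega(R_++R_-)+C\omega\|a\|_2,
\]
and the last term is absorbed by fixing $\omega$ small.
\end{proof}

If $\cF$ contains the constants and Theorem~\ref{thm:main} applies, the choice $g\equiv\pm1$ gives the reverse inequality, with constant $c\alpha$.

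\section{Explicit rates}\label{sec:rates}

\subsection{Arbitrary inputs and conservative noise bounds}

Let $\dist(x)\doteq\min_{t\ge1}d_t(x)$. For $\gamma\ge0$, define the \emph{resolution}
\[
\ell_\gamma(x)\doteq\max\{r\in[0,r_0]:N(x,r)\,r^{2s-n}\le\gamma\}.
\]
Radii of this type are known from Schr\"odinger operators~\cite{shen} and from regression with nonuniform designs~\cite{schmidt}. By inclusion of balls, $\ell_\gamma(x')\ge\ell_\gamma(x)-\|x-x'\|_2$, so $\ell_\gamma$ is $1$-Lipschitz.

\begin{corollary}[closed forms]\label{cor:closed}
Let Assumptions~\ref{ass:geo}, \ref{ass:sm}, and~\ref{ass:reg} hold, with $\|\Delta_\perp\|_\cH\le(1-\alpha)\beta$ and $e\in(1-\alpha)\cE$. For $\|z\|_2=1$, one has $c\alpha Q(z)\le\ext(z)\le CQ(z)$, where:
\begin{itemize}
\item[(i)] for the energy ball, $Q(z)=\beta\|w\,\ell_\gamma^s\|_{L^2}$, with $\gamma=\mu^2/\beta^2$;
\item[(ii)] for the box, $Q(z)=\min\{\varepsilon,\beta\}+\beta\|w\dist^s\|_{L^2}$.
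\end{itemize}
\end{corollary}

\begin{proof}
Take $\cV=\cE$.

(i) Write $\ell=\ell_\gamma$, $\phi(x)\doteq\|g\|_{B(x,2\ell(x))}^2\ell(x)^{2s}$, and $I\doteq\int_\Omega\phi\,dx$. Apply Lemma~\ref{lem:test} with $r=\ell$. Since $\ell\ge r_i/2$ on $B(\zeta_i,r_i/2)$, Lemma~\ref{lem:span}(ii)--(iii) gives $J\le C\|w\ell^s\|_{L^2}^2$. Also $\|w\ell^s\|_{L^2}^2\le CI\le CJ$, so these three quantities are comparable. By the definition of $\ell$,
\[
\|[u]_\cD\|_2^2\le\sum_iW_i^2r_i^{4s}\,\gamma r_i^{n-2s}=\gamma J .
\]
Thus $\tilde u=\beta J^{-1/2}u$ satisfies \eqref{eq:adm}, and \eqref{eq:low} gives the lower bound.

For the upper bound, assign $x$ to the index $0$ if $\ell(x)=r_0$. Otherwise, by maximality, the closed ball $B(x,\ell(x))$ contains $K(x)\ge1$ inputs, with $K(x)\ell(x)^{2s-n}\ge\gamma$; let $\pi(x)$ be uniform on them. Then $D_\pi\le\ell^s$, and $q\doteq q^++q^-$ satisfies
\[
\|q\|_2^2=\int_\Omega\int_\Omega|w(x)w(x')|\sum_{t=1}^T\pi_t(x)\pi_t(x')\,dx'\,dx .
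\]
By symmetry, restrict to $\ell(x')\le\ell(x)$ at the price of a factor $2$. The sum vanishes unless $\ell(x)<r_0$ and $x'\in B(x,2\ell(x))$, and it is then at most $1/K(x)$. Since $\gamma\ell^n/K\le\ell^{2s}$, this gives $\gamma\|q\|_2^2\le CI$. Hence $R(z)\le2\mu\|q\|_2+\beta\|w\ell^s\|_{L^2}\le C\beta\sqrt I$.

(ii) Assigning each point to a nearest input gives $R(z)\le C\varepsilon+\beta\|w\dist^s\|_{L^2}$; moreover, $\ext(z)\le\beta$. For the lower bound, apply \eqref{eq:low} to $\tilde u=c\min\{\varepsilon,\beta\}f^\top z$, and to the function constructed in (i) for $\gamma=0$. The latter vanishes at all inputs, and $\ell_0=\min\{\dist,r_0\}\asymp\dist$.
\end{proof}

For $\theta_\rho=0$, $\Delta_\perp=0$, and $e=0$, one can take $\alpha=1$. If the truncation is inactive, $\ext(\iota_j)$ is then the optimal worst-case error $\operatorname{err}^\star_j$ of~\cite[Proposition~5]{donati}, whose order is thus obtained for every set of inputs. The case of zero noise and constant $w$ recovers the Hilbert-space case of~\cite[Theorem~1(b)]{krieg}.

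\subsection{Random inputs and tight noise bounds}

\begin{corollary}[persistent noise]\label{cor:random}
Let Assumptions~\ref{ass:geo}, \ref{ass:sm}, and~\ref{ass:reg} hold for the box, with $\varepsilon>0$ and $\|\Delta_\perp\|_\cH\le(1-\alpha)\beta$. Let the inputs be i.i.d., with density between two positive constants on $\Omega$. Let the $e_t$ be i.i.d., independent of the inputs, with $\mathbb P(\varepsilon\pm e_t\le\varepsilon y)\asymp y^p$ for $y\in(0,1]$ and some $p>0$. If
\[
r_T\doteq\max\Bigl\{T^{-1/n},\ \bigl(T^{-1}(\varepsilon/\beta)^p\bigr)^{1/(ps+n)}\Bigr\}\le1,
\]
then $c\alpha\beta r_T^s\le\mathbb E\ext(z)\le C\beta r_T^s$ for $\|z\|_2=1$. Here $c$ and $C$ also depend on $p$ and on the constants in the two distributional conditions.
\end{corollary}

\begin{proof}
Let $b_t(x)\doteq\varepsilon+e_t\operatorname{sign}g(x)$ for $t\ge1$, and $b_0\doteq0$. For $g(x)\ne0$, call $t\ge1$ \emph{tight} at $x$ if $b_t(x)\le\beta r_T^s$. This event has probability comparable to $\min\{1,(\beta r_T^s/\varepsilon)^p\}=1/(Tr_T^n)$.

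Let $X(x)$ be the smaller of $r_0$ and the distance from $x$ to the nearest tight input. Assign $x$ to that input if $X(x)<r_0$, and to the index $0$ otherwise. By \eqref{eq:Rbox}, $R(z)\le C\beta r_T^s+\beta\|wX^s\|_{L^2}$. For $y<r_0$, independence and Assumption~\ref{ass:reg}(i) give $\mathbb P(X(x)>y)\le\exp(-c(y/r_T)^n)$. Hence $\mathbb EX(x)^{2s}\le Cr_T^{2s}$, and Jensen's inequality gives $\mathbb ER(z)\le C\beta r_T^s$.

Conversely, $\|g\|_\Omega\ge c$, and $\nabla g$ is bounded by $C$ near $\Omega$. Thus $\Omega$ contains a ball $B$ of radius $c$ on which $|w|\ge c$ and $d_0\ge c$. By \eqref{eq:Rbox} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
R(z)\ge c\int_B\min_{0\le t\le T}\bigl\{b_t(x)+\beta d_t(x)^s\bigr\}\,dx .
\end{equation}
The probability that a tight input lies within $\lambda r_T$ of $x$ is at most $C\lambda^n\le1/2$, for a small constant $\lambda$. Outside this event, the integrand is at least $\lambda^s\beta r_T^s$. Hence $\mathbb ER(z)\ge c\beta r_T^s$, and Theorem~\ref{thm:main} applies.
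\end{proof}

For fixed $\varepsilon$ and $\beta$, the exact order is $T^{-s/(ps+n)}$, with no logarithmic factor. This exponent is familiar from regression with irregular errors~\cite{hall,jirak}. The corollary concerns the set that contains $\theta_\rho$ with certainty; in related boundary models, statistical estimators of integrals converge faster~\cite{reiss}.

\section{Examples}\label{sec:ex}

Consider the static example of~\cite[Section~6.1]{donati}: $\Omega=[-1,1]$, $\rho\equiv1$, $f(x)=[1,\ x]^\top$, the Mat\'ern kernel of order $3/2$, and $\beta=1.5\|\Delta_\perp\|_\cH$. Here $n=1$, $s=2$, $\alpha=1/3$, and $g(x)=(z_1+3z_2x)/2$.

\paragraph{Uniform noise.} For uniform inputs and uniform noise, $p=1$, and Corollary~\ref{cor:random} gives the order $T^{-2/3}$. This power corresponds to a factor of $16$ between $T=25$ and $T=1600$. The two widths reported in~\cite{donati} fall from $0.097$ to $0.0058$ and from $0.141$ to $0.0089$, that is, by factors of $16.7$ and $15.8$.

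\paragraph{An elongated set.} Let $\varepsilon=0$ and $x_t=2\sqrt{t/T}-1$, the quantiles of the density $(1+x)/2$. The $t$-th gap has length of order $(tT)^{-1/2}$. Summing over the gaps,
\[
\int_\Omega\dist^4dx\asymp T^{-5/2},\qquad\int_\Omega(1+x)^2\dist^4dx\asymp T^{-7/2}.
\]
Write $g(x)=g(-1)+g'\,(1+x)$. These integrals bound $\|g\dist^2\|_{L^2}$ from above, and the first gap alone gives a matching lower bound. By Corollary~\ref{cor:closed}(ii),
\[
\ext(z)\asymp\beta\bigl(|z_1-3z_2|\,T^{-5/4}+T^{-7/4}\bigr),\qquad\|z\|_2=1 .
\]
Each parameter is determined to order $T^{-5/4}$, while $3\theta_1+\theta_2$ is determined to order $T^{-7/4}$. A bound based on the fill distance gives only $\tau^2\asymp T^{-1}$.

\paragraph{An off-center set.} Let the inputs be equispaced, and let the sensor have the constant bias $e_t=\varepsilon$. The noise term in \eqref{eq:Rbox} then vanishes where $w<0$. Assigning each point to its nearest input, and using \eqref{eq:L1} for the lower bounds, gives
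\[
\ext(-\iota_1)\asymp\beta T^{-2},\qquad\ext(\iota_1)\asymp\min\{\varepsilon,\beta\}+\beta T^{-2}.
\]
The set does not converge to a point, yet its extent below $\theta_\rho$ along the first axis shrinks at the noise-free rate.

\section{Conclusion}\label{sec:concl}

This paper strengthened the identifiability theorem of~\cite{donati} in two ways. Its hypotheses were replaced by a local condition that allows persistent noise and is necessary when the RKHS contains the basis and the smooth functions and the prior bounds leave slack. For Mat\'ern kernels and analytic bases, its conclusion was replaced by a two-sided finite-data bound that describes the feasible set in every direction.

Some cases remain open. The constants are not explicit. An energy bound that is nearly attained is covered only by the upper bounds. The two-sided bound does not apply to Gaussian kernels, or to products of Mat\'ern kernels in several variables, whose spaces are not isotropic Sobolev spaces.

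\begin{thebibliography}{99}\small
\bibitem{tuo} R.~Tuo and C.~F.~J. Wu. A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4, 2016.
\bibitem{plumlee} M.~Plumlee. Bayesian calibration of inexact computer models. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\bibitem{donati} C.~Donati, C.~Novara, F.~Dabbene, and M.~Mammarella. Separating physics from discrepancy: Orthogonalized kernels for physics-encoded system identification. arXiv preprint, November 2026.
\bibitem{bai} E.-W. Bai, H.~Cho, and R.~Tempo. Convergence properties of the membership set. \emph{Automatica}, 34(10):1245--1249, 1998.
\bibitem{li} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, and A.~Wierman. Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis. In \emph{Proc. ICML}, PMLR 235:29234--29265, 2024.
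\bibitem{musavi} N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.
\bibitem{scharnhorst} P.~Scharnhorst, E.~T. Maddalena, Y.~Jiang, and C.~N. Jones. Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach. \emph{IEEE Trans. Automat. Control}, 68, 2023.
\bibitem{lahr} A.~Lahr, A.~Scampicchio, J.~K\"ohler, and M.~N. Zeilinger. Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function. arXiv:2603.16481, 2026.
\bibitem{rieger} H.~Wendland and C.~Rieger. Approximate interpolation with applications to selecting smoothing parameters. \emph{Numer. Math.}, 101, 2005.
\bibitem{krieg} D.~Krieg and M.~Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44, 2024. Theorem numbers refer to arXiv:2009.11275.
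\bibitem{bandoni} E.~Bandoni, C.~Robert, and J.~Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134, 2026.
\bibitem{birman} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2, 1967.
\bibitem{rozenblum} G.~V. Rozenblum. Distribution of the discrete spectrum of singular differential operators. \emph{Soviet Math. Dokl.}, 13, 1972.
\bibitem{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem{dupont} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34, 1980.
\bibitem{evans} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem{shen} Z.~Shen. $L^p$ estimates for Schr\"odinger operators with certain potentials. \emph{Ann. Inst. Fourier}, 45, 1995.
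\bibitem{schmidt} J.~Schmidt-Hieber and P.~Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli}, 30, 2024.
\bibitem{hall} P.~Hall and I.~Van Keilegom. Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli}, 15, 2009.
\bibitem{jirak} M.~Jirak, A.~Meister, and M.~Rei{\ss}. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, 42, 2014.
\bibitem{reiss} M.~Rei{\ss} and L.~Selk. Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli}, 23, 2017.
\end{thebibliography}

\end{document}
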